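# WHAT A PILOT BUYS IN NETWORK CHANGE-POINT LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pilot network too weak to cluster can still make a change localizable. We prove this for one change in independent Bernoulli networks on $n$ vertices with two hidden communities. The jump is equal and opposite within and between communities, the scalar parameters are known, and the pilot has pooled average degree at least of order $n^{2/3}$. We determine the minimax localization risk up to constants whenever it exceeds integer resolution, apart from a constant-factor band of jump sizes for pilots below the Kesten–Stigum threshold. At that threshold the risk is $\min\{T,\ \rho/\delta^2+n^2\rho^3/(T^2\delta^6)\}$, where $T$ is the sequence length, $\rho$ bounds the edge probabilities and $\delta$ is the Frobenius jump. The dimension term is therefore cubic in $\rho/\delta^2$, and the required signal energy falls from $n$ to $n^{2/3}$. Clustering the pilot into a bounded number of blocks and then analyzing block counts can lose a factor of $n^{2/3}$, whichever algorithms are used. Both the upper and the lower bounds are governed by the connection probability of a near-critical random graph.

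## 1 INTRODUCTION

A partition used to locate a network change has often been estimated from other data. Anonymous (2026), cited below as WSB, analyze this practice in two steps: cluster an independent pilot, then freeze the block map and charge its misclustering against the signal (their Corollary 5 and Lemma 9). That gives an upper bound. We ask how much the pilot is really worth, and whether the two steps extract its value.

With $D=\binom n2$, WSB show that the minimax risk over unrestricted jumps is, up to logarithms,

$$\min\left\{T,\ \frac{\rho}{\delta^2}+\frac{D\rho^2}{T\delta^4}\right\}.\tag{1}$$

We study symmetric two-community jumps and a pilot with the same communities. The pilot's signal-to-noise ratio $\lambda$ is normalized so that the Kesten–Stigum threshold is $\lambda=1$. At this value, for random labels, every bisection computed from the pilot misclassifies a fraction $1/2-o(1)$ of the vertices. The minimax risk is nevertheless

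$$\min\left\{T,\ \frac{\rho}{\delta^2}+\frac{D\rho^3}{T^2\delta^6}\right\}.\tag{2}$$

Error $o(T)$ becomes possible once $T\delta^2/\rho\gg n^{2/3}$. Without the pilot it requires $T\delta^2/\rho\gtrsim n$, even for these structured jumps.

The explanation is that the jump also carries information about the communities. Each vertex pair behaves as though it revealed its relative label with a small probability, to which both the pilot and the jump contribute. A critical pilot brings the graph of revealed pairs to its percolation threshold, and a weak jump then creates a giant component.

**Contributions.** Under the assumptions of Section 2, Theorems 2–3 give upper and lower bounds without logarithmic factors. Corollary 4 states where they match, and Corollary 5 gives (2). Theorem 6 bounds the signal retained by any linear map learned from the pilot alone; for rank one and $\lambda\ge1/2$ the bound is sharp. Theorem 7 shows that pilot-chosen aggregations can be polynomially suboptimal.

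**Related work and scope.** Without a pilot, Wang et al. (2021) identify the energy threshold $n$ and attain the rate $\rho/\delta^2$ above it for bounded-rank jumps, up to logarithms. Bhattacharjee et al. (2020) compare localization with and without clustering. WSB prove lower bounds for unrestricted jumps and for exactly known cells. We borrow their comparison of two nearby locations given the common suffix, and their order-preserving split.

The two-community recovery threshold was established by Mossel et al. (2015; 2018) and Massoulié (2014). Signal-to-noise ratios of several networks are known to add in this threshold (Ma & Nandy, 2023), and arXiv:2612.46457 studies parameter estimation near the recovery boundary. A critical window of width $n^{-1/3}$ is familiar from random graphs (Bollobás, 1984) and spiked matrices (Baik et al., 2005; Bao & Wang, 2022).

Our two main tools are also known. They are information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020) and averaging over paths (Hopkins & Steurer, 2017; Abbe et al., 2018; Ding et al., 2020). We show that they give matching localization bounds through the critical window, where the rate (2) arises.

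## 2 MODEL AND CONNECTION SCALE

Let $z\in\{\pm1\}^n$ be unknown, and write $z_e=z_iz_j$ for $e=\{i,j\}$. The snapshots $Y_1,\dots,Y_T\in\{0,1\}^D$ have independent entries. Their mean is $p_1$ up to time $\tau$ and $p_2$ afterwards, where

$$p_1,p_2\in[0,\rho]^D,\qquad \Delta=p_2-p_1=\pm\theta\,(z_e)_e,\qquad \theta=\frac{\delta}{\sqrt{2D}}\in(0,\rho/4],\qquad \rho\le\tfrac12 .$$

The baseline $p_1$ and the overall sign are unknown. The location satisfies $\eta T\le\tau\le(1-\eta)T$ for a fixed $\eta\in(0,1/2)$.

The pilot consists of $T_0$ further independent snapshots with edge probabilities $p_0+\beta z_e$, where $0\le\beta\le p_0\le1/2$. We assume $T_0p_0\ge n^{-1/3}$. The strengths of the pilot and of the jump are

$$\lambda=\frac{nT_0\beta^2}{p_0(1-p_0)},\qquad s=\frac{T\delta^2}{n\rho}.$$

Having no pilot corresponds to $\lambda=0$. We will use the consequences

$$\frac{\rho}{\delta^2}=\frac{T}{ns},\qquad b:=\frac{\beta}{p_0}\le\min\{1,\sqrt\lambda\,n^{-1/3}\}.\tag{3}$$

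Estimators see both samples and know $(\eta,\rho,\delta,p_0,\beta)$. Let $\mathfrak R=\inf_{\widehat\tau}\sup\mathbb E|\widehat\tau-\tau|$, with the supremum over $(z,p_1,p_2,\tau)$. Throughout, $n$ and $T$ exceed a constant depending only on $\eta$. Constants $c,C$ are universal, while $c_\eta,C_\eta$ and those implicit in $\asymp$ depend only on $\eta$.

The *connection scale* is the nondecreasing function

$$\pi(\Lambda)=\begin{cases}1/\{n(1-\Lambda)\},&0\le\Lambda\le1-n^{-1/3},\\ n^{-2/3},&|\Lambda-1|\le n^{-1/3},\\ \min\{1,(\Lambda-1)^2\},&\Lambda\ge1+n^{-1/3}.\end{cases}$$

It satisfies $\pi\ge1/n$ and $\pi(\Lambda+n^{-1/3})\le4\pi(\Lambda)$. Its name comes from a standard estimate, proved in Appendix A for completeness.

**Proposition 1 (Two-point connection).** *In an Erdős–Rényi graph on $n$ vertices with edge probability at most $\Lambda/n$, two given vertices are connected with probability at most $C\pi(\Lambda)$.*

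## 3 OPTIMAL LOCALIZATION WITH A PILOT

Define the margin and the target rate

$$g=\min\{1,\ (\lambda-1)_++s\},\qquad R=\min\left\{T,\ \frac{\rho}{\delta^2g^2}\right\}.\tag{4}$$

**Theorem 2 (Upper bound).** *If $s\ge20(1-\lambda)/\eta$, which is automatic for $\lambda\ge1$, then $\mathfrak R\le C_\eta(1+R)$.*

**Proof mechanism.** We combine the pilot with a quarter of the sequence to form independent unbiased estimates $W_e$ of $z_e$. Their variance is at most $n/(1+\epsilon)$, with $\epsilon\asymp g$. Let $S^{(\ell)}_{ij}$ be the average of $\prod_{e\in\gamma}W_e$ over all self-avoiding paths $\gamma$ from $i$ to $j$ with $\ell$ edges. We project the remaining snapshots on

$$S=\frac1L\sum_{\ell=L+1}^{2L}\left(2S^{(\ell)}-S^{(2\ell)}\right),\qquad L=\left\lceil\frac{3\log(n\epsilon^3)}{\epsilon}\right\rceil.\tag{5}$$

This direction retains at least a fraction of order $\epsilon^2$ of the jump energy. Averaging over lengths lets the argument reach $\epsilon\asymp n^{-1/3}$. The difference in (5) cancels the leading fluctuation of $\langle S,\Delta\rangle$, which would otherwise cost logarithms in expected risk (Appendix B).

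**Theorem 3 (Percolation lower bound).** *For every $\lambda\ge0$, put*

$$\underline R=\min\left\{T,\ \frac{\rho}{\delta^2\,\pi(\lambda+3s)}\right\}.$$

*If $\underline R\ge C_\eta$, then $\mathfrak R\ge c_\eta\underline R$. The bound holds even when $p_1\equiv3\rho/4$ and the sign of the jump is known.*

**Corollary 4 (Minimax rate).** *If $s\le(1-\lambda)/6$, then $\mathfrak R\asymp T$. If $s\ge20(1-\lambda)/\eta$ and $R\ge C_\eta$, then $\mathfrak R\asymp R$.*

A pilot with $\lambda\le1-n^{-1/3}$ thus moves the energy threshold from order $n$ to order $n(1-\lambda)$. Across a constant-factor band at that threshold, the rate drops from $T$ to $T/\{n(1-\lambda)^3\}$. A pilot with $\lambda$ bounded above one gives the known-label rate $\min\{T,\rho/\delta^2\}$. Between these cases lies a new law.

**Corollary 5 (Cubic dimension term).** *If $|\lambda-1|\le n^{-1/3}$ and the quantity (2) is at least $C_\eta$, then $\mathfrak R$ is of the order (2).*

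## 4 WHAT A FROZEN PILOT MAP PROVIDES

A *pilot map* is a nonzero linear map $F$ on $\mathbb R^D$, with $\|F\|_{\rm op}\le1$, that is computed from the pilot alone. Write $d_F$ for its rank and $a_F=\|F\Delta\|^2/\|\Delta\|^2$ for its retained fraction.

**Theorem 6 (Optimal retained fraction).** *For uniform $z$, every pilot map satisfies*

$$\mathbb E\big[a_F/\sqrt{d_F}\big]\le C\pi(\lambda).\tag{6}$$

*If $\lambda\ge1/2$, some rank-one pilot map has $\mathbb Ea_F\ge c\,\pi(\lambda)$ for every $z$.*

Given estimated labels $\widehat z$, apply (6) to the row $(\widehat z_e/\sqrt D)_e$. Since $2\sum_e\widehat z_ez_e=\langle\widehat z,z\rangle^2-n$, we get $\mathbb E(\langle\widehat z,z\rangle/n)^4\le C\pi(\lambda)$. At $\lambda=1$ the expected misclustering is therefore $1/2-O(n^{-1/6})$, while Lemma 9 of WSB is informative only below $1/8$.

Raising the rank does not recover (2) from WSB's bound. By (6) and Markov's inequality, its dimension term $d_F\rho^2/(Ta_F^2\delta^4)$ exceeds $c\rho^2/\{T\delta^4\pi(\lambda)^2\}$ with probability at least $0.9$. For aggregations we can also bound the actual risk.

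**Theorem 7 (Frozen-aggregation lower bound).** *Suppose a procedure uses the pilot to partition the edges into at most $d$ cells, and then sees each $Y_t$ only through its cell counts. Put*

$$R_{\rm fr}=\min\left\{T,\ \frac{\rho}{\delta^2\sqrt d\,\pi(\lambda)}\right\}.$$

*If $R_{\rm fr}\ge C_\eta$, its worst-case risk is at least $c_\eta R_{\rm fr}$.*

Take $\lambda=1$, bounded $d$ and $n^{-1/3}\le s\le1$. Above integer resolution, freezing then loses at least a factor of order $n^{2/3}s^2$. When $s\le\lambda-1$, by contrast, a rank-one pilot map attains the bound of Theorem 2 (Appendix B.3). Table 1 gives an example.

*Table 1: Localization error for $\rho=1/2$, $\delta=1$ and $T=\lceil n^{5/6}\rceil$. The pilot is one graph with $p_0=1/2$ and $\beta=1/(2\sqrt n)$, so $\lambda=1$.*

| Information and method | Order | Source |
|---|---|---|
| No pilot, minimax risk | $n^{5/6}$ | Corollary 4 |
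| Counts in a bounded number of pilot-chosen cells | at least $n^{2/3}$ | Theorem 7 |
| WSB's guarantee for any pilot map | at least $n^{1/2}$ | Theorem 6 |
| Pilot and sequence together, minimax risk | $n^{1/3}$ | Corollary 5 |
| Known labels | $O(1)$ | Lemma 11 |

## 5 DISCUSSION

Misclustering does not measure the value of a pilot. Pilots with $\lambda=0$ and $\lambda=1$ both give asymptotically chance-level partitions, yet their localization thresholds differ by a factor of $n^{1/3}$. The retained-signal principle of WSB remains the right guide. Near criticality, however, the optimal rate requires the pilot and the jump to be used together.

**Limitations.** The upper bound covers two communities and jumps proportional to $(z_e)_e$. The lower bounds extend to any larger class. We use known scalar parameters and the density condition $T_0p_0\ge n^{-1/3}$. For $\lambda<1-n^{-1/3}$ we do not locate the transition inside the band $(1-\lambda)/6<s<20(1-\lambda)/\eta$. We do not claim that (5) is computable in polynomial time.

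## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. It reports no experiments.

## A PERCOLATION BOUNDS

We use the BK inequality (van den Berg & Kesten, 1985): for independent edges, the probability that two increasing events have disjoint sets of open edges as witnesses is at most the product of their probabilities.

### A.1 Proof of Proposition 1

Write $\omega$ for the edge probability. The expected number of open $j$-edge paths between the two vertices is at most $\Lambda^j/n$. Summing over $j$ settles the case $\Lambda\le1-n^{-1/3}$. The case $\Lambda\ge2$ is trivial. By monotonicity it remains to treat $\omega=(1+\epsilon)/n$ with $n^{-1/3}\le\epsilon\le1$. For large $n$ we have $(1-\omega)^n\ge e^{-(1+2\epsilon)}$.

Let $q_j$ be the probability that a given vertex starts an open self-avoiding path with $j$ edges. Delete that vertex, and let $M$ count the remaining vertices that start such a path in the remaining graph. Then $\mathbb EM\le nq_j$, so Jensen's inequality gives

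$$q_{j+1}=1-\mathbb E(1-\omega)^M\le1-e^{-(1+2\epsilon)q_j}.$$

Since $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$, we have $q_{j+1}^{-1}\ge q_j^{-1}/(1+2\epsilon)+1/2$. For $r=\lceil1/\epsilon\rceil$, iteration gives $q_r^{-1}\ge re^{-2}/2$, and hence $q_r\le2e^2\epsilon$.

If the two vertices are connected, either a path with at most $2r$ edges joins them, or they start edge-disjoint paths with $r$ edges. By BK, the connection probability is at most

$$\frac1n\sum_{j\le2r}(1+\epsilon)^j+q_r^2\le\frac{C}{n\epsilon}+C\epsilon^2\le2C\epsilon^2.\qquad\square$$

### A.2 Information percolation

The next lemma is a version of the comparison of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). Write $H^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

**Lemma 8 (Posterior correlations).** *Let $z$ be uniform. Given $z$, let the $O_e$ be independent and finitely valued, with laws $Q_{z_e}$, where $nH^2(Q_+,Q_-)\le\Lambda$. Then, for distinct $i,j,k,l$,*

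$$\mathbb E\big(\mathbb E[z_iz_j\mid O]\big)^2\le C\pi(\Lambda),\qquad \mathbb E\big(\mathbb E[z_iz_jz_kz_l\mid O]\big)^2\le C\pi(\Lambda)^2.$$

*Proof.* Put $\omega=\min\{1,H^2(Q_+,Q_-)\}$. One edge at a time, replace $O_e$ by an observation that reveals $z_e$ with probability $\omega$ and is otherwise blank. We claim that this cannot decrease $\mathbb E(\mathbb E[f\mid O])^2$ for any $f=f(z)$.

Condition on the current observations at all other edges. Let $w$ be the conditional probability that $z_e=1$; we may assume $0<w<1$. Let $f_\pm$ be the conditional mean of $f$ given also $z_e=\pm1$. After seeing $O_e$, the mean of $f$ is $f_-+(f_+-f_-)w'$, where $w'$ is the updated probability. Bayes' formula gives

$$\operatorname{Var}(w')=w(1-w)\sum_o\frac{(Q_+(o)-Q_-(o))^2}{Q_+(o)/(1-w)+Q_-(o)/w}.$$

By Cauchy–Schwarz, each denominator is at least $(\sqrt{Q_+(o)}+\sqrt{Q_-(o)})^2$. Also $\operatorname{Var}(w')\le w(1-w)$. Thus $\operatorname{Var}(w')\le\omega w(1-w)$, which is the variance under the replacement. Both updates have mean $w$, so the claim follows.

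After all replacements, the revealed edges form a graph $G(n,\omega)$, and $z$ is known up to an independent uniform sign on each component. The squared posterior mean of $\prod_{i\in I}z_i$ is one if every component contains an even number of vertices of $I$, and zero otherwise. For $|I|=2$, apply Proposition 1.

For $|I|=4$, the event provides two open paths pairing the vertices of $I$. Their symmetric difference has odd degree exactly on $I$, so it contains two edge-disjoint paths pairing $I$. Apply BK and Proposition 1 to each of the three pairings. $\square$

For $0\le t\le p\le1/2$, the inequality $2(1-\sqrt{1-x})\le x+x^2$ on $[0,1]$ gives

$$H^2\big(\mathrm{Bern}(p+t),\mathrm{Bern}(p-t)\big)\le\frac{t^2}{p(1-p)}\left(1+\frac{t^2}{p^2}\right).$$

The quantity $H^2$ is subadditive over products. The pilot therefore contributes at most $\lambda(1+b^2)$ to $nH^2$. Up to $T$ snapshots with probabilities $3\rho/4+\theta z_e$ contribute at most $\frac{32}{15}\cdot\frac{10}{9}\,nT\theta^2/\rho\le3s$.

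If $\lambda\le2$, then $\lambda b^2\le4n^{-2/3}\le n^{-1/3}$ by (3). If $\lambda>2$, then $\pi(\lambda)=1$. In either case,

$$\pi\big(\lambda(1+b^2)+t\big)\le4\pi(\lambda+t)\qquad\text{for all }t\ge0.\tag{7}$$

## B PATH AVERAGES AND THE UPPER BOUND

### B.1 Second moments of path averages

Fix $z$, and let the $W_e$ be independent with means $z_e$ and variances at most $v$. Define $S^{(\ell)}$ as in Section 3, and put $A^{(\ell)}=D^{-1}\sum_ez_eS^{(\ell)}_e$. For an integer $1\le J\le n/2$, set

$$N=n-J,\qquad\zeta=\frac vN,\qquad G=\sum_{m=0}^J\zeta^m,\qquad y=\frac{2J^2(G-1)}N.$$

**Lemma 9 (Path intersections).** *Suppose $y\le1/2$.*

*(a) For nonempty $\mathcal L\subseteq\{1,\dots,J\}$, the average $\bar S=|\mathcal L|^{-1}\sum_{\ell\in\mathcal L}S^{(\ell)}$ satisfies $\mathbb E\bar S_e=z_e$ and*

$$\mathbb E\bar S_e^2\le\frac n{|\mathcal L|}\max_{\ell\in\mathcal L}\zeta^\ell+2G^2.$$

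*(b) There are orthogonal centered variables $\Xi_1,\dots,\Xi_J$ with $\mathbb E\Xi_m^2\le2\zeta^m/N$ such that, for every $\ell\le J$,*

$$A^{(\ell)}=1+\sum_{m=1}^J(\ell-m+1)_+\,\Xi_m+\Upsilon_\ell,\qquad\mathbb E\Upsilon_\ell^2\le2y^2.$$

*Proof.* Put $\xi_e=z_eW_e-1$ and $\xi_B=\prod_{e\in B}\xi_e$. The variables $\xi_B$ are orthogonal, with $\mathbb E\xi_B^2\le v^{|B|}$. For a path $\gamma$ from $i$ to $j$,

$$z_iz_j\prod_{e\in\gamma}W_e=\sum_{B\subseteq\gamma}\xi_B.$$

This proves unbiasedness. If $\gamma,\gamma'$ are independent random paths with the same law and $\mathcal B$ is a family of edge sets, orthogonality gives

$$\mathbb E\Big(\sum_{B\in\mathcal B}\mathbb P(B\subseteq\gamma)\,\xi_B\Big)^2\le\mathbb E\sum_{B\in\mathcal B,\ B\subseteq\gamma\cap\gamma'}v^{|B|}.\tag{8}$$

We use paths that are uniform given their length, with either fixed or uniform endpoints. Condition on $\gamma$ and on the length of $\gamma'$. Any $k$ non-fixed positions of $\gamma'$ carry prescribed vertices with probability at most $N^{-k}$.

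A subset $B$ of $\gamma'$ splits into vertex-disjoint *runs* of consecutive edges. If $B\subseteq\gamma$, each run is a subpath of $\gamma$, determined by its length and its oriented first edge. Consider a run with $m$ edges that contains no fixed endpoint. It has at most $J$ possible positions in $\gamma'$ and at most $2J$ oriented first edges in $\gamma$, and it prescribes $m+1$ vertices. Summing over these choices, such a run contributes to (8) a factor of at most

$$\sum_{m=1}^J2J^2v^mN^{-m-1}=y.$$

For (a), fix the endpoints and take the length uniform on $\mathcal L$. If $B$ is all of $\gamma'$, then $\gamma'=\gamma$. When $\gamma$ has length $\ell$, this event has probability at most $|\mathcal L|^{-1}N^{1-\ell}$, so it contributes at most $n\zeta^\ell/|\mathcal L|$.

Otherwise no run contains both endpoints. The run at a fixed endpoint has some length $m\ge0$, must follow $\gamma$ from that endpoint, and prescribes $m$ interior vertices. Each endpoint thus contributes a factor of at most $G$. Allowing any number of further runs gives $G^2\sum_{k\ge0}y^k\le2G^2$.

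For (b), $A^{(\ell)}$ is the average of $\sum_{B\subseteq\gamma}\xi_B$ over all paths of length $\ell$. The empty set contributes $1$. Let $\Xi_m$ be the average of $\xi_B$ over all paths $B$ with $m$ edges. There are at least $N^{m+1}/2$ of these, which gives the bound on $\mathbb E\Xi_m^2$. A single run of length $m$ has $(\ell-m+1)_+$ possible positions and is uniformly distributed at each, which gives the displayed sum. The remainder $\Upsilon_\ell$ collects the sets with at least two runs. By (8), $\mathbb E\Upsilon_\ell^2\le\sum_{k\ge2}y^k\le2y^2$. $\square$

**Lemma 10 (A barely supercritical direction).** *There is a universal $x_0$ with the following property. Suppose $0<\epsilon\le1$, $n\epsilon^3\ge x_0$ and $v\le n/(1+\epsilon)$. Then $S$ in (5) and $A=D^{-1}\sum_ez_eS_e$ satisfy*

$$\mathbb E\|S\|^2\le\frac{CD}{\epsilon^2},\qquad\mathbb EA=1,\qquad\operatorname{Var}A\le\frac{Cv}{n^2\epsilon^3}.$$

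*Proof.* Put $x=n\epsilon^3$ and $J=4L$. For large $x_0$ we have $L\le4\epsilon^{-1}\log x$ and $J\le n\epsilon/4$. It follows that

$$\zeta\le\frac1{1+\epsilon/2}\le e^{-\epsilon/3},\qquad G\le\frac1{1-\zeta}\le\frac3\epsilon,\qquad y\le\frac{C\zeta\log^2x}{x}\le\frac12.$$

Moreover $n\zeta^L/L\le n/(xL)\le\epsilon^{-2}$. Apply Lemma 9(a) to $\{L+1,\dots,2L\}$ and to $\{2L+2,2L+4,\dots,4L\}$. Each average has entrywise second moment at most $19/\epsilon^2$, and the first two claims follow.

In $2A^{(\ell)}-A^{(2\ell)}$, the coefficient of $\Xi_m$ is $2(\ell-m+1)_+-(2\ell-m+1)_+$. It equals $1-m$ for $m\le\ell+1$, and has absolute value at most $\ell\le m$ for larger $m$. The single-run part of $A$ therefore has second moment at most

$$\frac2N\sum_{m\ge1}m^2\zeta^m\le\frac{4\zeta}{N(1-\zeta)^3}\le\frac{C\zeta}x.$$

By the triangle inequality in $L^2$, the remainder has second moment at most $18y^2\le C\zeta/x$. Finally, $\zeta\le2v/n$. $\square$

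### B.2 Localization along a fixed map

Split time into the four residue classes modulo $4$. Each class has at least $h=\lfloor\eta T/4\rfloor\ge\eta T/5$ snapshots on each side of $\tau$.

**Lemma 11 (Fixed map of rank at most two).** *Let $F$ be deterministic with at most two orthonormal rows, and put $\kappa=\|F\Delta\|$. There is an estimator, using only the values $FY_t$ with $4\nmid t$, such that $|\widehat\tau-\tau|\le T$ and $\mathbb E|\widehat\tau-\tau|\le C_\eta(1+\rho/\kappa^2)$.*

*Proof.* Fix a class $j\in\{1,2,3\}$ and list its projected snapshots as $X_1,\dots,X_{T_j}$. Their covariances are at most $\rho I$. Their mean changes from $\mu_1$ to $\mu_2$ after an index $\tau_j$ with $|4\tau_j-\tau|\le3$. Let $\widehat\mu_1$ and $\widehat\mu_2$ average the first and the last $h$ observations. Put

$$Z_i=\|X_i-\widehat\mu_1\|^2-\|X_i-\widehat\mu_2\|^2,\qquad\widehat\tau_j\in\arg\min_{h\le k\le T_j-h}\sum_{h<i\le k}Z_i.$$

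Except with probability $64\rho/(h\kappa^2)$, both estimated means are within $\kappa/4$ of their targets. Condition on such values. The $Z_i$ in the scan are then independent and affine in $X_i$, with variances at most $9\rho\kappa^2$. Their means are at most $-\kappa^2/2$ before the change and at least $\kappa^2/2$ after it.

For partial sums $M_k$ of independent centered variables with variances at most $\sigma^2$, the inequality of Hájek & Rényi (1955) gives $\mathbb P(\sup_{k\ge u}|M_k|/k\ge t)\le2\sigma^2/(ut^2)$. Apply it on each side of $\tau_j$ with $t=\kappa^2/2$. Adding the exceptional probability, we get

$$\mathbb P(|\widehat\tau_j-\tau_j|\ge u)\le\frac{C_\eta\rho}{u\kappa^2},\qquad1\le u\le T.$$

Let $\widehat\tau\in[0,T]$ be the median of the three independent values $4\widehat\tau_j$. Then $\mathbb P(|\widehat\tau-\tau|\ge4u+3)\le\min\{1,\ 3C_\eta^2\rho^2/(u^2\kappa^4)\}$. Sum over $u$. $\square$

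### B.3 Proof of Theorem 2

Set $\epsilon=\eta g/40$. Choose $M_\eta$ so that $g\ge M_\eta n^{-1/3}$ implies both $\epsilon\ge8n^{-1/3}$ and $n\epsilon^3\ge x_0$. We may assume $n>M_\eta^3$.

If $g<M_\eta n^{-1/3}$, then $g<1$ and so $s\le g$. By (3), $\rho/(\delta^2g^2)=T/(nsg^2)\ge T/M_\eta^3$, and the trivial bound $\mathfrak R\le T$ suffices. Assume from now on that $g\ge M_\eta n^{-1/3}$.

Let $V_e$ be the pilot frequency of edge $e$, minus $p_0$, divided by $\beta$. It has mean $z_e$ and variance at most $n/\lambda'$, where $\lambda'=\lambda/(1+b)$. If $\beta=0$, omit $V_e$ below.

Among the snapshots with $4\mid t$, subtract the average of the first $h$ from the average of the last $h$, and divide by $\theta$. The result $V'$ has mean $\pm(z_e)_e$. Its entries have variance at most $2\rho/(h\theta^2)\le n/s'$, where $s'=\eta s/10$. Define

$$W^\pm_e=\frac{\lambda'V_e\pm s'V'_e}{\lambda'+s'}.$$

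For the correct sign, these variables are independent, with means $z_e$ and variances at most $v=n/(\lambda'+s')$.

We check that $v\le n/(1+\epsilon)$. If $\lambda>4$, then $\lambda'\ge2$. Otherwise (3) gives $\lambda'\ge\lambda-8n^{-1/3}$, and the hypothesis on $s$ yields

$$\lambda'+s'-1\ge(\lambda-1)_++\frac{\eta s}{20}-8n^{-1/3}\ge2\epsilon-\epsilon=\epsilon.$$

Since $g\ge\min\{1,s\}$, we also have $v/n\le\min\{1,1/s'\}\le C_\eta g/s$.

Construct $S^+$ and $S^-$ from $W^+$ and $W^-$ by (5). Let $F$ have two orthonormal rows whose span contains both. This map is independent of the snapshots used in Lemma 11, so we may apply that lemma conditionally on it.

Let $S$ and $A$ correspond to the correct sign. On the event $A\ge1/2$,

$$\kappa^2\ge\frac{\langle S,\Delta\rangle^2}{\|S\|^2}\ge\frac{\theta^2D^2}{4\|S\|^2}=\frac{\delta^2D}{8\|S\|^2}.$$

Lemmas 10–11 and Chebyshev's inequality now give

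$$\mathbb E|\widehat\tau-\tau|\le C_\eta\left(1+\frac{\rho\,\mathbb E\|S\|^2}{\delta^2D}\right)+4T\operatorname{Var}A\le C_\eta\left(1+\frac{\rho}{\delta^2g^2}+\frac{T}{nsg^2}\right).$$

The last two terms are equal by (3). Together with $\mathfrak R\le T$, this proves the theorem. $\square$

If $s\le\lambda-1$, we may instead take $W=V$ and $v=n/\lambda'$. Both bounds on $v$ still hold, because $\lambda-1\ge g/2$ and $\lambda'\ge s/2$. The rank-one pilot map along $S$ then attains the same rate.

## C PROOF OF THE LOWER BOUND

### C.1 Two-location reduction

Take $\tau_0=\lfloor T/2\rfloor$ and $\tau_1=\tau_0+u$, where $1\le u\le c_\eta T$ keeps both locations admissible. Let $P_0$ and $P_1$ be the corresponding laws, averaged over uniform $z$. If $\mathrm{KL}(P_0\|P_1)\le1/8$, Pinsker's inequality bounds their total variation distance by $1/4$. Since $|\widehat\tau-\tau_0|+|\widehat\tau-\tau_1|\ge u$, every estimator then has worst-case risk at least $3u/8$.

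### C.2 Proof of Theorem 3

Set $p_{1,e}=p=3\rho/4$ and $p_{2,e}=p+\theta z_e$. The pilot and the snapshots outside $(\tau_0,\tau_1]$ have the same joint law under $P_0$ and $P_1$. Reveal them first, and then reveal the remaining $uD$ entries one at a time.

Under $P_1$, each new entry is conditionally $\mathrm{Bern}(p)$. Under $P_0$, an entry on edge $e$ is conditionally $\mathrm{Bern}(p+\theta m)$, where $m$ is the current posterior mean of $z_e$. Jensen's inequality, Lemma 8 and (7) give

$$\mathbb E_0m^2\le\mathbb E_0\big(\mathbb E_0[z_e\mid\text{all data}]\big)^2\le C\pi(\lambda+3s).$$

We have $\mathrm{KL}(\mathrm{Bern}(p+\theta m)\|\mathrm{Bern}(p))\le\theta^2m^2/\{p(1-p)\}$. By the chain rule,

$$\mathrm{KL}(P_0\|P_1)\le\frac{Cu\,\delta^2\,\pi(\lambda+3s)}{\rho}.$$

Choose $u=\lfloor c_\eta\underline R\rfloor$ with $c_\eta$ small. The assumption $\underline R\ge C_\eta$ ensures $u\ge1$ and $u\asymp\underline R$. Section C.1 completes the proof. $\square$

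### C.3 Proofs of Corollaries 4 and 5

For every $\Lambda<1$ we have $\pi(\Lambda)\le1/\{n(1-\Lambda)\}$. If $6s\le1-\lambda$, this gives $ns\,\pi(\lambda+3s)\le1/3$, so $\underline R=T$. That proves the first part of Corollary 4.

In all cases, $\pi(\lambda+3s)\le\max\{n^{-2/3},9g^2\}$. If $g\ge n^{-1/3}$, it follows that $\underline R\ge R/9$. If $g<n^{-1/3}$, then $s<n^{-1/3}$ and $ns\,\pi(\lambda+3s)\le9$, so $\underline R\ge T/9$. Thus $\underline R\ge R/9$ always, and Theorems 2–3 give the second part.

Now let $|\lambda-1|\le n^{-1/3}$. By (3), the quantity (2) has order

$$T\min\left\{1,\ \frac1{ns}+\frac1{ns^3}\right\}.$$

It is comparable to $R$: for $s\ge n^{-1/3}$ we have $g\asymp\min\{1,s\}$, and for smaller $s$ both quantities have order $T$. The lower bound follows from $\underline R\ge R/9$. Theorem 2 gives the upper bound when $s\ge20n^{-1/3}/\eta$. For smaller $s$, (2) has order $T$ and the upper bound is trivial. $\square$

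## D FROZEN-MAP PROOFS

### D.1 Proof of Theorem 6

**Upper bound.** Put $\phi=(z_e/\sqrt D)_e$ and $M=\mathbb E[\phi\phi^\top\mid\text{pilot}]$. Since $\|F^\top F\|_{\rm F}\le\sqrt{d_F}$,

$$\mathbb E[a_F\mid\text{pilot}]=\operatorname{tr}(F^\top FM)\le\sqrt{d_F}\,\|M\|_{\rm F}.$$

The product $z_ez_f$ equals $1$ if $e=f$. It is a product of two labels if the edges share one vertex, and of four labels otherwise. Lemma 8, (7) and $\pi\ge1/n$ give

$$\mathbb E\|M\|_{\rm F}^2\le\frac1D+\frac{2(n-2)}D\,C\pi(\lambda)+C\pi(\lambda)^2\le C'\pi(\lambda)^2.$$

This proves (6).

**Attainment.** Use $W=V$ from Section B.3, with $v=n(1+b)/\lambda$. Suppose a vector $S$ computed from the pilot has $\mathbb ES_e=z_e$. Take $F=S^\top/\|S\|$, or any unit row if $S=0$. By Cauchy–Schwarz,

$$D=\big(\mathbb E\langle S,\phi\rangle\big)^2\le\mathbb Ea_F\cdot\mathbb E\|S\|^2.$$

It therefore suffices to find such an $S$ with $\mathbb E\|S\|^2\le CD/\pi(\lambda)$.

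Fix a large universal $M_0$. If $\lambda\ge1+M_0n^{-1/3}$, put $\epsilon=\min\{1,\lambda-1\}/2$. The bounds on $\lambda'$ in Section B.3 give $v\le n/(1+\epsilon)$, and Lemma 10 provides $S$.

Otherwise put $w=\max\{1-\lambda,n^{-1/3}\}$, so that $\pi(\lambda)\le C/(nw)$. Take $J=\max\{1,\lfloor c_0/w\rfloor\}$ and $\mathcal L=\{1,\dots,J\}$, where $0<c_0\le1$. Since $\lambda\ge1/2$, (3) gives $\zeta\le1+Cw$. Hence $\zeta^\ell\le C$ for $\ell\le J$, and $G\le CJ$, with constants independent of $c_0$. For small $c_0$ and large $n$, we get $y\le CJ^3/n\le1/2$. Lemma 9(a) then gives

$$\mathbb E\bar S_e^2\le C\left(\frac nJ+J^2\right)\le C'nw,$$

so $S=\bar S$ has the required property. $\square$

### D.2 Proof of Theorem 7

Take $z$ uniform, $p_{1,e}=3\rho/4-\theta z_e/2$ and $p_{2,e}=3\rho/4+\theta z_e/2$. Once the cells have been chosen, reveal $z$ as well. This can only help the procedure. Condition on $z$ and on the pilot.

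Consider a cell with $m$ edges of its majority sign and $m-r$ edges of the other sign. Before the change these two groups have probabilities $q$ and $q'$, with $|q-q'|=\theta$. After the change the probabilities are exchanged. Both count laws contain an independent $\mathrm{Bin}(m-r,q')$ summand. By data processing, the divergence of the post-change count from the pre-change count is at most

$$\mathrm{KL}\big(\mathrm{Bin}(r,q')*\mathrm{Bin}(m-r,q)\ \big\|\ \mathrm{Bin}(m,q)\big).$$

The first law is that of the sum of $m$ bits, where a uniformly random $r$-subset $B$ has probability $q'$ and the others have probability $q$. Put $\alpha=\theta^2/\{q(1-q)\}\le4\theta^2/\rho$, and let $B'$ be an independent copy of $B$. Data processing and $\mathrm{KL}\le\log(1+\chi^2)$ bound the divergence by

$$\log\mathbb E(1+\alpha)^{|B\cap B'|}\le\log\sum_{k=0}^r\binom rk\alpha^k\Big(\frac rm\Big)^k\le\frac{\alpha r^2}m\le\frac8\rho\cdot\frac{\theta^2r^2}{2m-r}.$$

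The last fraction is this cell's contribution to $\|F\Delta\|^2=a_F\delta^2/2$, where $F$ is the normalized cell-sum map. That map is a pilot map of rank at most $d$.

The counts are conditionally independent over cells and times. Sum over the cells and the $u$ disputed snapshots, and then average over $z$ and the pilot. Theorem 6 gives

$$\mathrm{KL}(P_0\|P_1)\le\frac{4u\delta^2}{\rho}\,\mathbb Ea_F\le\frac{Cu\,\delta^2\sqrt d\,\pi(\lambda)}\rho.$$

Take $u=\lfloor c_\eta R_{\rm fr}\rfloor$ and apply Section C.1. $\square$
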